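# The Exponential Price of an Unknown Covariance in Private Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Relative Gaussian Mechanism of Hendrikx, Mangold and Bellet privatizes linear regression by scaling noise with the gradient. Its guarantee has a privacy floor, and it degrades with the condition number $\kappa$ of the features. We show that no algorithm can escape both limitations. Consider $n$ users, each holding $r\ge1$ Gaussian examples in dimension $d$, and let $s=d/(n\varepsilon\sqrt r)\ge1$. Under mild conditions on the sample size, the optimal excess risk under $(\varepsilon,\delta)$-differential privacy is $\Theta(\kappa s^2)$ for all $\kappa\le\exp(s^{2/3})$. With no bound on $\kappa$, it is $\exp(\Theta(s^2))$, compared with $\Theta(s^2)$ when the covariance is known. The lower bound forces the noise of any private estimator to be nearly isotropic along a geometric sequence of eigenvalues. The upper bound samples from ellipsoids whose axes grow geometrically in Cholesky coordinates.

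## 1 INTRODUCTION

Linear regression is a basic test case for Differential Privacy (DP) (Dwork et al., 2006). Without privacy, the prediction error of least squares does not depend on the covariance of the features. A private algorithm must add noise, and to keep this invariance it must shape the noise using the covariance, which is itself sensitive. We consider datasets contributed by $n$ users with $r$ examples each, so that $r=1$ is the usual record-level model.

**Definition 1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in S)+\delta$ for all measurable $S$ and all datasets $D,D'$ that differ in the data of one user.

Hendrikx et al. (2024) approach this problem through *relative* sensitivity: changing one record moves a gradient by at most $\eta$ times its norm, plus a constant. Their Relative Gaussian Mechanism (RGM) has two limitations. Its privacy parameter cannot go below a floor determined by $\eta$, however much noise is added. Moreover, $\eta$ depends on the conditioning of the features, which they propose to control with a guess $C$ of the covariance. Other estimators remove the condition number, but their guarantees need at least $d/\varepsilon$ records (Section 2). One may hope for a method without either restriction, whose error simply grows like $1/\varepsilon^2$ as privacy is strengthened.

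Suppose for instance that $n=d^{0.4}$ laboratories each contribute $r=d$ very precise measurements, and that each laboratory is protected with $\varepsilon=1$ and $\delta=d^{-2}$. This is far more data than least squares needs. If the covariance is public, the best private excess risk is of order $d^{0.2}$ times the measurement variance, which is useful when the signal is strong. **If the covariance is unknown, we show that the best possible factor is $\exp(\Theta(d^{0.2}))$.**

We make three contributions. **(i)** We prove that, below the $d/\varepsilon$ threshold and its user-level analogue, every private algorithm pays a factor linear in the condition number. **(ii)** We construct a mechanism whose risk in this regime is bounded uniformly over all covariances. **(iii)** We deduce the minimax risk up to a constant factor for a wide range of condition numbers, and its logarithm up to a constant factor for all of them.

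After discussing earlier work in Section 2, we define the minimax risk in Section 3. Sections 4 and 5 give the lower and upper bounds, and Section 6 returns to RGM. The appendix contains the proofs.

## 2 RELATED WORK

**Private linear regression.** The analyses of private gradient methods by Varshney et al. (2022), Liu et al. (2023) and Hendrikx et al. (2024) depend polynomially on the condition number. Liu et al. (2022) remove this dependence in exponential time. They reach excess risk $\alpha^2<1$ with $\tilde O(d/\alpha^2+(d+\log(1/\delta))/(\alpha\varepsilon))$ records. Brown et al. (2024) and Anderson et al. (2025) give polynomial-time estimators without the condition number, at larger sample sizes. All three results require $n\gtrsim d/\varepsilon$. We treat the complementary regime.

**Lower bounds.** Fingerprinting (Bun et al., 2014) and the score attack (Cai et al., 2023) yield the term $d^2/(n\varepsilon)^2$, which is present even for a known covariance. Kamath et al. (2022) give lower bounds for estimating the covariance, but a regression algorithm need not estimate it. The closest work is that of Gaucher et al. (2026), who separate known from unknown covariance in private mean estimation. They obtain polynomial gaps in Euclidean error, and show that finite Mahalanobis error is impossible when $n\le d-2$. Our separation holds when the data span the space many times over. We use the standard privacy step of the score attack, with a new prior and new test functions. To our knowledge, neither a minimax lower bound linear in $\kappa$ nor the rate $\exp(\Theta(s^2))$ was known for the prediction error.

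**Restricted exponential mechanisms.** Our sampler is the restricted exponential mechanism of Brown et al. (2021), which relies on Propose-Test-Release (PTR) (Dwork and Lei, 2009). The test compares volumes of level sets, as in Amin et al. (2023). The score is a deletion version of inverse sensitivity (Asi and Duchi, 2020), and Ghazi et al. (2023) also use stability over subsets of users. Our contribution is the choice of candidate sets and the estimate of their volumes.

## 3 THE MINIMAX RISK

The $N=nr$ examples are i.i.d. copies of $(x,y)$, where
$$x\sim\mathcal N(0,\Sigma),\qquad y=x^\top\theta+\xi,\qquad \xi\sim\mathcal N(0,1)\text{ independent of }x .$$
The excess risk of $\hat\theta$ is $\|\hat\theta-\theta\|_\Sigma^2=(\hat\theta-\theta)^\top\Sigma(\hat\theta-\theta)$. Privacy must hold for all datasets, Gaussian or not.

**Definition 2 (Minimax risk).** For $\kappa\ge1$, let $\mathcal E(\kappa)$ be the infimum of all $E$ for which some $(\varepsilon,\delta)$-DP algorithm satisfies $\mathbb P(\|\hat\theta-\theta\|^2_\Sigma\le E)\ge2/3$ for all $\theta\in\mathbb R^d$ and all $I\preceq\Sigma\preceq\kappa I$. Define $\mathcal E(\infty)$ in the same way, allowing every $\Sigma\succ0$.

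**Public guesses.** A linear change of the features preserves the risk. Thus $\mathcal E(\kappa)$ is also the optimal risk given a public matrix $C$ with $C\preceq\Sigma\preceq\kappa C$. In particular, $\mathcal E(1)$ corresponds to a known covariance.

**Notation.** Throughout, $d\ge8$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/d$. The symbol $\asymp$ hides only universal constants, and
$$s=\frac{d}{n\varepsilon\sqrt r},\qquad \bar s=\min(s,\sqrt d).$$

## 4 A LOWER BOUND FOR ALL PRIVATE ALGORITHMS

**Theorem 1 (Lower bound).** For all $n$, $r$ and $1\le\kappa<\infty$,
$$\mathcal E(\kappa)\ \ge\ 10^{-5}\,\kappa s^2\exp\left(-\frac{240\,\lceil\log\kappa\rceil^{3/2}}{\bar s}\right).\tag{1}$$
The same bound holds for algorithms satisfying $(2,\varepsilon^2)$-Rényi DP.

The proof is in Appendix A. The hard covariance has a uniformly random eigenbasis and about $\log\kappa$ eigenspaces, with geometrically increasing eigenvalues. To hide $\theta$, the estimator must make an error of Euclidean norm about $s$ in the lowest eigenspace. If its error per coordinate differed much between two consecutive eigenspaces, the output would reveal their orientation. The error therefore has nearly the same size in the highest eigenspace, where it costs $\kappa$ times more.

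**Large condition numbers.** Since $\mathcal E$ is nondecreasing, we may apply (1) to $e^m\le\kappa$ and obtain, for all $\kappa\in[1,\infty]$,
$$\mathcal E(\kappa)\ge10^{-5}s^2e^{m/2},\qquad m=\left\lfloor\min\left(\log\kappa,\ \bar s^2/480^2\right)\right\rfloor.\tag{2}$$

**Mean estimation.** Bounds (1) and (2) also hold for the squared Mahalanobis error in Gaussian mean estimation (Appendix A.4). Error polynomial in $d$ for all covariances thus requires $\Omega(d/(\varepsilon\sqrt{\log d}))$ records. This complements the requirement $n\ge d-1$ of Gaucher et al. (2026), which does not grow with $1/\varepsilon$.

## 5 THE GRADED ELLIPSOID MECHANISM

### 5.1 From candidate sets to a private output

Fix an integer $u$ with $1\le u<n/3$, and put $b=\varepsilon u/6$. Let $\mathcal T$ be the family of all sets of $n-3u$ users. Suppose that each $T\in\mathcal T$ proposes a set $K_T\subset\mathbb R^d$ of finite volume, computed from the data of $T$ only. Define
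$$\ell_D(\theta')=\min\{|R|:\ R\subseteq[n],\ \theta'\in K_T\text{ for all }T\in\mathcal T\text{ disjoint from }R\},$$
and $V_D(j)=\operatorname{vol}\{\ell_D\le j\}$. Let $\Delta(D)$ be the number of $j\in\{0,\dots,u\}$ such that
$$V_D(u-j)>0\quad\text{and}\quad V_D(2u+j)\le e^b\,V_D(u-j).\tag{3}$$
If $\Delta(D)+\mathrm{Lap}(3/\varepsilon)\le1+u/2$, the mechanism outputs $0$. Otherwise, it samples from the density proportional to $e^{-\varepsilon\ell_D/3}\,\mathbf 1\{\ell_D\le2u\}$, or outputs $0$ if this function has zero integral.

**Proposition 1.** This mechanism is $(\varepsilon,2e^{-b})$-DP. On any dataset such that
$$0<\operatorname{vol}\Big(\bigcup_TK_T\Big)\le e^b\operatorname{vol}\Big(\bigcap_TK_T\Big),\tag{4}$$
it outputs a point of $\bigcup_TK_T$ with probability at least $1-e^{-b}/2$.

### 5.2 Choice of the sets and guarantees

Let $X_T\in\mathbb R^{M\times d}$ and $y_T$ hold the $M=(n-3u)r$ examples of $T$. We set $K_T=\emptyset$ if $X_T$ has rank below $d$. Otherwise, write $X_T=Q_TL_T$, where $Q_T$ has orthonormal columns and $L_T$ is lower triangular with positive diagonal. Let $c_p$ be the mean of the $\chi$ distribution with $M-d+p$ degrees of freedom.

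**Definition 3 (Graded ellipsoid).** For $\gamma>0$, let $\lambda_p^2=\gamma e^{\gamma p}$ and
$$K_T=\left\{\theta':\ \sum_{p=1}^d\frac{[Q_T^\top(X_T\theta'-y_T)]_p^2}{c_p^2\lambda_p^2}\le d\right\}.$$

**Link with relative noise.** The following heuristic motivates the weights and is not used in the proof. Imagine releasing the coordinates of $\theta$ one at a time. The errors already made act as extra label noise in the remaining regression. The next release then needs a variance proportional to one plus the current excess risk, much as in RGM. Over $d$ releases of relative variance $\gamma$, the risk compounds to about $e^{\gamma d}$.

**Theorem 2 (Upper bounds).** There is a universal constant $C_0$ such that, if
$$nr\ge C_0d,\qquad n\ge C_0\log(1/\delta)/\varepsilon,\qquad1\le s\le\sqrt d/C_0,\tag{5}$$
then $\mathcal E(\infty)\le\exp(C_0s^2)$, and $\mathcal E(\kappa)\le C_0\kappa s^2$ for every $\kappa$.

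The first bound uses graded ellipsoids with $\gamma\asymp s^2/d$, and the second uses Euclidean balls. Both are proved in Appendix B. The upper limit on $s$ follows from the first condition in (5) as soon as $n\varepsilon^2\ge C_0$. Combining Theorem 2 with (1) and (2) gives our main result.

**Corollary 1 (Minimax rates).** Under (5),
$$\mathcal E(\kappa)\asymp\kappa s^2\qquad\text{for }1\le\kappa\le\exp(s^{2/3}),$$
$$\log(1+\mathcal E(\kappa))\asymp\min\{\log(1+\kappa s^2),\ s^2\}\qquad\text{for }1\le\kappa\le\infty.$$

**Tightness.** Neither statement loses a logarithmic factor in $d$ or $1/\delta$. Beyond $\exp(s^{2/3})$ we do not determine the risk up to a constant factor. The two theorems still give $\mathcal E(\kappa)=s^2\kappa^{1-o(1)}$ whenever $\kappa\to\infty$ and $\log\kappa=o(s^2)$.

## 6 CONSEQUENCES FOR RELATIVE SENSITIVITY

Let $r=1$. For Gaussian features with condition number $\kappa$, Proposition 3 of Hendrikx et al. (2024) gives at best $\eta\asymp\sqrt\kappa\,d/n$. Their Corollary 1 only certifies $\varepsilon\gtrsim\eta\sqrt d$, so their approach requires $n\gtrsim\sqrt\kappa\,d^{3/2}/\varepsilon$. The estimators of Section 2 show that the factors $\sqrt\kappa$ and $\sqrt d$ can both be avoided.

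The remaining factor $d/\varepsilon$ is different. Our parameter $s$ is, up to a constant, the ratio $\eta/\varepsilon$ for perfectly conditioned features. Once $\bar s\ge\lceil\log\kappa\rceil^{3/2}$, Theorem 1 imposes the full factor $\kappa$ on the risk. This applies to any noise distribution, clipping rule or test, and to algorithms that first estimate a preconditioner privately.

Accepting a larger error hardly helps. Within the range (5), reaching a large risk $E$ takes $n\asymp d/(\varepsilon\sqrt E)$ records when a constant-factor guess $C$ is public. It takes $n\asymp d/(\varepsilon\sqrt{\log E})$ records when there is no guess.

## 7 CONCLUSION

Below $d/(\varepsilon\sqrt r)$ users, the risk of private regression grows with the condition number until it saturates at $\exp(\Theta(s^2))$. Our mechanisms take exponential time, assume a known label variance, and have large constants that we did not optimize. It remains open whether this rate can be reached in polynomial time, and what the rate is when $s\gg\sqrt d$.

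# Appendix

Appendix A proves the lower bound. Appendix B proves Proposition 1 and Theorem 2.

## A Proof of Theorem 1

### A.1 Private outputs are weakly correlated with scores

**Lemma 1.** Fix $(\theta,\Sigma)$. Let $G_i$ be a vector with at most $d^2$ coordinates, depending only on the data of user $i$, with $\mathbb EG_i=0$ and $\mathbb EG_iG_i^\top=rI$. Let $F$ be a vector-valued function with $\|F\|\le1$. If $\mathcal A$ is $(\varepsilon,\delta)$-DP or $(2,\varepsilon^2)$-Rényi DP, then
$$\Big|\mathbb E\Big\langle F(\mathcal A(D)),\sum_iG_i\Big\rangle\Big|\le\frac{4d}s .$$

*Proof.* Let $D'$ be $D$ with user $i$ resampled. Put $Z=\langle F(\mathcal A(D)),G_i\rangle$ and $Z'=\langle F(\mathcal A(D')),G_i\rangle$. By independence, $\mathbb EZ'=0$ and $\mathbb EZ'^2\le r$. Given $(D,D')$, both variables are bounded by $\|G_i\|$ in absolute value. Integrating the DP inequalities over the tails of their positive and negative parts, then averaging, gives
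$$|\mathbb EZ|\le(e^\varepsilon-1)\,\mathbb E|Z'|+2\delta\,\mathbb E\|G_i\|\le2\varepsilon\sqrt r+2\delta d\sqrt r\le4\varepsilon\sqrt r .$$
Under Rényi DP, the $\chi^2$ divergence between the two outputs is at most $e^{\varepsilon^2}-1\le2\varepsilon^2$. Cauchy–Schwarz then gives $|\mathbb EZ|\le\varepsilon\sqrt{2r}$. It remains to sum over $i$. ∎

### A.2 The prior

Let $m=\lceil\log\kappa\rceil$. If $d<8m$, then $240m^{3/2}/\bar s\ge\log\kappa$, so (1) follows from the case $\kappa=1$. We therefore assume $d\ge8m$.

If $m=0$, take a single block $I_0=[d]$ and $\Lambda=I$. Otherwise, let $k=d/(4m)\ge2$ and split $[d]$ into blocks $I_0,\dots,I_m$ as follows. The last block has size $\lceil d/4\rceil$, each intermediate block has size $\lceil k\rceil\le d/(2m)$, and $I_0$ takes the rest. The sizes $k_j=|I_j|$ satisfy $k_j\ge k$ and $k_0,k_m\ge d/4$. Let $\Lambda$ be diagonal and equal to $e^{hj}$ on $I_j$, where $h=(\log\kappa)/m\le1$.

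Draw a Haar orthogonal matrix $O$ and, independently, $\theta\sim\mathcal N(0,(s^2/d)I)$. Set $\Sigma=O\Lambda O^\top$, and write $f_{O,\theta}$ for the density of the dataset. Given $(O,\theta)$, the vector $g=\Lambda^{-1/2}O^\top x$ of each example is standard Gaussian.

Suppose that $\hat\theta$ achieves risk $E>0$ in the sense of Definition 2. Define
$$z=O^\top(\hat\theta-\theta),\qquad w=\frac{4E}{\kappa d},\qquad a_j=w+\frac{\|z_{I_j}\|^2}{k_j}.$$
The risk is $z^\top\Lambda z\ge\kappa\|z_{I_m}\|^2$. Hence
$$\mathbb P(a_m\le2w)\ge2/3.\tag{6}$$

### A.3 Two integrations by parts

**Lemma 2 (Error in the lowest eigenspace).** $\mathbb E\,a_0^{-1/2}\le20\sqrt d/s$.

*Proof.* For $p\in I_0$, let $F_p(z)=z_p/\sqrt{k_0a_0}$. Then $\|F\|\le1$ and
$$\sum_{p\in I_0}\partial_pF_p\ge\frac{k_0-1}{\sqrt{k_0a_0}}\ge\frac14\sqrt{d/a_0}.$$
Fix $(O,D,\hat\theta)$ and integrate by parts in $\theta$, along the $p$-th column of $O$, against the prior density times $f_{O,\theta}(D)$. Sum over $p$ and integrate over the remaining variables. This is legitimate because the left integrand below is nonnegative and the right one is integrable. We obtain
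$$\mathbb E\sum_p\partial_pF_p=\mathbb E\sum_pF_p\Big(\sum_{\text{examples}}\xi g_p-\frac d{s^2}(O^\top\theta)_p\Big).$$
The variables $\xi g_p$ are centered and orthonormal. Lemma 1, applied conditionally on $(O,\theta)$, bounds the first term by $4d/s$. The second is at most $(d/s^2)\,\mathbb E\|\theta\|\le d/s$. ∎

**Lemma 3 (Propagation across eigenspaces).** $\mathbb E\sum_{j=1}^m|\log(a_{j-1}/a_j)|\le60\,m^{3/2}/\bar s$.

*Proof.* We may assume $m\ge1$. For $p\in I_{j-1}$ and $q\in I_j$, define
$$W_{pq}(z)=\frac{\psi(a_{j-1},a_j)\,z_pz_q}{k_{j-1}k_j},\qquad\psi(a,a')=\frac{\tanh(\sqrt k\,\log(a/a'))}{\sqrt{aa'}},$$
and let $\mathcal L_{pq}=z_p\partial_q-z_q\partial_p$. The vector $W$ of all these functions satisfies $\|W\|^2\le\sum_j(k_{j-1}k_j)^{-1}\le m/k^2$.

**1 - A pointwise bound.** Fix $j$ and write $a=a_{j-1}$, $a'=a_j$, $t=\log(a/a')$ and $S=\sinh(|t|/2)$. We have
$$\mathcal L_{pq}(z_pz_q)=z_p^2-z_q^2,\qquad\mathcal L_{pq}a=-\frac{2z_pz_q}{k_{j-1}},\qquad\mathcal L_{pq}a'=\frac{2z_pz_q}{k_j}.$$
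Summing over $p\in I_{j-1}$ and $q\in I_j$ gives
$$\sum_{p,q}\mathcal L_{pq}W_{pq}=(a-a')\psi+2(a-w)(a'-w)\Big(\frac{\partial_{a'}\psi}{k_j}-\frac{\partial_a\psi}{k_{j-1}}\Big).$$
The first term equals $2S\tanh(\sqrt k|t|)$. Using $1-\tanh y\le2e^{-2y}$ and $2S\le|t|e^{|t|/2}$, it is at least
$$2S-2|t|e^{-3\sqrt k|t|/2}\ge2S-\frac1{2\sqrt k}.$$
For the second term, both $|a\,\partial_a\psi|$ and $|a'\partial_{a'}\psi|$ are at most $(\sqrt k\operatorname{sech}^2(\sqrt kt)+\frac12)/\sqrt{aa'}$. Its absolute value is therefore at most
$$\frac4k\Big(\sqrt k\operatorname{sech}^2(\sqrt kt)+\frac12\Big)\cosh\frac t2\le\frac4{\sqrt k}+\frac2k(1+S).$$
Since $k\ge2$ and $S\ge|t|/2$, we conclude that
$$\sum_{p,q}\mathcal L_{pq}W_{pq}\ge\frac{|t|}2-\frac6{\sqrt k}.\tag{7}$$

**2 - Integration over rotations.** Let $\Omega$ be the matrix with entry $1$ at $(q,p)$, entry $-1$ at $(p,q)$, and zeros elsewhere. Fix $(\theta,D,\hat\theta)$ and differentiate along $O\mapsto Oe^{\phi\Omega}$ at $\phi=0$. The derivative of $W_{pq}(z)$ is $-\mathcal L_{pq}W_{pq}$. Neither $\det\Sigma$ nor the law of $y$ given $x$ changes, so the derivative of $\log f_{O,\theta}(D)$ is
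$$\sum_{\text{examples}}(O^\top x)^\top\Lambda^{-1}\Omega\,O^\top x=-2\sinh(h/2)\sum_{\text{examples}}g_pg_q .$$
The derivative of the smooth function $f_{O,\theta}(D)W_{pq}(z)$ has Haar integral zero. Sum over all $j,p,q$ and integrate over the remaining variables. The left integrand below is bounded from below by (7), and the right one is integrable. Thus
$$\mathbb E\sum\mathcal L_{pq}W_{pq}=-2\sinh(h/2)\,\mathbb E\sum W_{pq}\sum_{\text{examples}}g_pg_q .$$
The products $g_pg_q$ are centered and orthonormal. By Lemma 1, the right side is at most
$$2\sinh(1/2)\,\frac{\sqrt m}k\,\frac{4d}s\le\frac{17m^{3/2}}s.$$
With (7), the expectation in the statement is at most $34m^{3/2}/s+24m^{3/2}/\sqrt d$. ∎

### A.4 End of the proof

By Lemmas 2 and 3 and Markov's inequality, each of the events
$$a_0\ge\frac{s^2}{6400\,d},\qquad a_m\ge a_0\exp(-240\,m^{3/2}/\bar s)$$
has probability at least $3/4$. They therefore hold together with the event in (6) with positive probability. This gives
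$$\frac{8E}{\kappa d}\ge\frac{s^2}{6400\,d}\exp(-240\,m^{3/2}/\bar s),$$
which implies (1). ∎

For mean estimation, draw $x\sim\mathcal N(\theta,O\Lambda^{-1}O^\top)$ and put $g=\Lambda^{1/2}O^\top(x-\theta)$. The squared Mahalanobis error is again $z^\top\Lambda z$. The score $\xi g_p$ in Lemma 2 becomes $g_p$, and the score in Lemma 3 changes sign. Every other step is unchanged.

## B Proofs of the upper bounds

### B.1 Proof of Proposition 1

Let $D,D'$ differ in user $i$. If $R$ is feasible for $\ell_D(\theta')$, then $R\cup\{i\}$ is feasible for $\ell_{D'}(\theta')$. Hence $|\ell_D-\ell_{D'}|\le1$. It follows that (3) for $D$ at $j\ge1$ implies (3) at $j-1$ for both $D$ and $D'$. So $\Delta$ has sensitivity one, and the test is $(\varepsilon/3,0)$-DP.

If $\Delta(D)\le1$, the test passes on $D$ with probability at most $e^{-b}/2$, which gives the DP inequality from $D$ to $D'$.

If $\Delta(D)\ge2$, both datasets satisfy (3) at $j=0$. Let $w_D=e^{-\varepsilon\ell_D/3}\mathbf 1\{\ell_D\le2u\}$, let $Z_D=\int w_D$, and let $P_D$ be the law with density $w_D/Z_D$. Then $Z_D\ge e^{-2b}V_D(u)\ge e^{-3b}V_D(2u)$. Wherever $w_D>0=w_{D'}$, we have $\ell_D=2u$ and $w_D=e^{-4b}$. Therefore, for every measurable $S$,
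$$\int_Sw_D\le e^{\varepsilon/3}\int_Sw_{D'}+e^{-b}Z_D .$$
Exchanging $D$ and $D'$ and taking $S=\mathbb R^d$ gives $(1-e^{-b})Z_{D'}\le e^{\varepsilon/3}Z_D$. Together, these yield $P_D(S)\le e^{2\varepsilon/3}P_{D'}(S)+2e^{-b}$. Composing with the test proves privacy.

Finally, $\{\ell_D=0\}=\bigcap_TK_T$ and $\{\ell_D\le3u\}\subseteq\bigcup_TK_T$. Under (4), we thus have $\Delta(D)=u+1$, and the test fails with probability $e^{-b}/2$. ∎

### B.2 A criterion for the volume ratio

Let $\mathbb B=\{v\in\mathbb R^d:\|v\|\le3\sqrt d\}$.

**Lemma 4.** Let $b\le d/2$. Suppose that, in an affine coordinate system $v$ common to all $T$, we have $K_T=\{v:\|v+e_T(v)\|^2\le d\}\subseteq\mathbb B$ with $e_T$ continuous. Put
$$\Phi(v)=\max_T\big(2|\langle v,e_T(v)\rangle|+\|e_T(v)\|^2\big),\qquad J=\mathbb E_{v\sim\mathcal N(0,I)}\big[\mathbf 1_{\mathbb B}(v)\,e^{\Phi(v)/2}\big].$$
If $J\le e^{b/4}/(6\sqrt d)$, then (4) holds.

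*Proof.* Points of the union satisfy $d-\|v\|^2+\Phi(v)\ge0$. Integrating $e^{(d-\|v\|^2+\Phi(v))/2}$ over $\mathbb B$ bounds the volume of the union by $(2\pi e)^{d/2}J$.

By Stirling's bound, the ball $\{\|v\|^2\le d-b\}$ has volume at least
$$\frac{(2\pi e)^{d/2}}{3\sqrt d}\Big(1-\frac bd\Big)^{d/2}\ge\frac{(2\pi e)^{d/2}e^{-3b/4}}{3\sqrt d}.$$
Its points outside the intersection have $\Phi(v)>b$, and hence $d-\|v\|^2+\Phi(v)\ge2b$. Their volume is at most $(2\pi e)^{d/2}e^{-b}J$, which is at most half of the last bound. The intersection thus has volume at least $(2\pi e)^{d/2}e^{-3b/4}/(6\sqrt d)$, and (4) follows. ∎

### B.3 Parameters and standard facts

Let $u=\lfloor10^{-6}n\rfloor$, $H=|\mathcal T|=\binom n{3u}$ and $A=10^8$. Since $s\ge1$ and $\varepsilon\le1$, we have $n\varepsilon\le\min(n,d)$. In particular, $b\le d/2$. For $C_0$ large enough, (5) and $\delta\le1/d$ give
$$\log(2H)\le10^{-4}n,\qquad M\ge N/2,\qquad N\ge2000d,\qquad2e^{-b}\le\delta,\qquad20e^{n\varepsilon/A}\le\frac{e^{b/4}}{6\sqrt d}.\tag{8}$$
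The last inequality uses $b/4\ge2n\varepsilon/A$. The mechanism is then $(\varepsilon,\delta)$-DP for any choice of sets. For accuracy, it suffices to show that $K_T\subseteq\mathbb B$ for all $T$ and that $J\le20e^{n\varepsilon/A}$.

We say that $Z$ has *proxy* $\omega^2$ if $\mathbb Ee^{tZ}\le e^{t^2\omega^2/2}$ for all real $t$. We use the following facts (Wainwright, 2019; Muirhead, 1982).

- **(F1)** An $\omega$-Lipschitz function of a standard Gaussian vector, minus its mean, has proxy $\omega^2$.
- **(F2)** If $Z$ has proxy $\omega^2$, then $\mathbb Ee^{tZ^2}\le(1-2t\omega^2)^{-1/2}\le e^{2t\omega^2}$ for $0\le t\le1/(4\omega^2)$.
- **(F3)** If $Z_1,\dots,Z_H$ have proxy $\omega^2$, then $\mathbb E\max_i|Z_i|\le\omega\sqrt{2\log(2H)}$ and $\log\mathbb Ee^{\max_i|Z_i|}\le\omega\sqrt{2\log(2H)}+\omega^2/2$. The latter follows from $\mathbb Ee^{\max_i|Z_i|}\le(2He^{t^2\omega^2/2})^{1/t}$ with $t=1+\sqrt{2\log(2H)}/\omega$.
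- **(F4)** Write a standard Gaussian $M\times d$ matrix as $QU$, where $Q$ has orthonormal columns and $U$ is lower triangular with positive diagonal. The entries of $U$ are independent, with $U_{pp}\sim\chi_{M-d+p}$ and $U_{pq}\sim\mathcal N(0,1)$ for $q<p$ (Bartlett's decomposition). The least singular value of $U$ is at least $\sqrt M-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$.

Write $\Sigma=L^\top L$, with $L$ lower triangular with positive diagonal. The matrix $X_TL^{-1}=Q_TU_T$, where $U_T=L_TL^{-1}$, is standard Gaussian, so (F4) applies to $U_T$. The vector $\nu_T=Q_T^\top(y_T-X_T\theta)$ is standard Gaussian and independent of $U_T$. For $z=L(\theta'-\theta)$, we have
$$Q_T^\top(X_T\theta'-y_T)=U_Tz-\nu_T,\qquad\|z\|=\|\theta'-\theta\|_\Sigma.\tag{9}$$

### B.4 Arbitrary covariance

Use Definition 3 with $\gamma=A^2s^2/d$, which lies in $[1/d,1]$ when $C_0\ge A$. Take coordinates $v_p=z_p/\lambda_p$ for $1\le p\le d$. Add a constant coordinate $v_0=1/\lambda_0=\gamma^{-1/2}$, and write $\bar v=(v_0,v)$.

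By (9), $K_T=\{v:\|v+e_T(v)\|^2\le d\}$ with $e_T(v)=B_T\bar v$. The nonzero entries of the $d\times(d+1)$ matrix $B_T$ are
$$(B_T)_{pp}=\frac{(U_T)_{pp}-c_p}{c_p},\qquad(B_T)_{pq}=\frac{(U_T)_{pq}\lambda_q}{c_p\lambda_p}\ \ (1\le q<p),\qquad(B_T)_{p0}=-\frac{(\nu_T)_p\lambda_0}{c_p\lambda_p}.$$
By (F1), a centered $\chi$ variable has proxy $1$. Its variance is then at most $1$, so $c_p^2\ge M-d\ge N/4$. For each $T$, the entries of $B_T$ are thus independent, and entry $(p,q)$ has proxy $(4/N)e^{-\gamma(p-q)}$ for $q\le p$.

**1 - The sets are bounded.** For unit vectors $a,a'$, the variable $a^\top B_Ta'$ has proxy $4/N$. The operator norm is at most twice the maximum of this form over $1/4$-nets, which have sizes at most $9^d$ and $9^{d+1}$. Hence
$$\mathbb P\big(\max_T\|B_T\|>1/2\big)\le H\,9^{2d+1}e^{-N/128}\le0.01.$$
Outside this event, $v\in K_T$ implies $\|v\|\le\sqrt d+(\|v\|+\sqrt d)/2$. So $K_T\subseteq\mathbb B$ for all $T$.

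**2 - An exponential moment for fixed $v$.** Fix $v\in\mathbb B$, so that $\|\bar v\|^2\le10d$. Define
$$\Psi(v)=\sum_{p,q=0}^de^{-\gamma|p-q|}v_p^2v_q^2\le\|\bar v\|^4 .$$
The coordinates of $e_T(v)$ are independent, with proxies $\omega_p^2=(4/N)\sum_{q=0}^pe^{-\gamma(p-q)}v_q^2$. These satisfy
$$\sum_pv_p^2\omega_p^2\le\frac{4\Psi}N,\qquad\max_p\omega_p^2\le\frac{4\sqrt\Psi}N\le\frac14,\qquad\sum_p\omega_p^2\le\frac{80d}{\gamma N}.$$
The middle bound follows by squaring and using $2p-q-q'\ge|q-q'|$ for $q,q'\le p$. The last uses $\sum_{j\ge0}e^{-\gamma j}\le2/\gamma$.

By (F3), applied to the variables $2\langle v,e_T(v)\rangle$,
$$\log\mathbb Ee^{2\max_T|\langle v,e_T(v)\rangle|}\le4\sqrt{2\Psi\log(2H)/N}+8\Psi/N .$$
By (F2) with $t=N/(16\sqrt\Psi)\ge1$,
$$\log\mathbb Ee^{\max_T\|e_T(v)\|^2}\le\frac1t\log\sum_T\mathbb Ee^{t\|e_T(v)\|^2}\le\frac{16\sqrt\Psi\log H}N+\frac{160d}{\gamma N}.$$
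Cauchy–Schwarz and $\log(2H)\le10^{-4}N/r$ now give
$$\log\mathbb E_D\,e^{\Phi(v)/2}\le\frac{\sqrt\Psi}{32\sqrt r}+\frac{4\Psi}N+\frac{80d}{\gamma N}.\tag{10}$$

**3 - Averaging over $v$.** The identity
$$\Psi(v)=2\gamma\int_0^\infty\Big(\sum_{0\le p\le\min(y,d)}e^{-\gamma(y-p)}v_p^2\Big)^2dy$$
shows that $\Psi^{1/4}$ is a norm of $\bar v$. Since it is at most $\|\bar v\|$, it is a $1$-Lipschitz function of $v$. For $v\sim\mathcal N(0,I)$,
$$\mathbb E\Psi\le3\gamma^{-2}+3d+2d/\gamma\le8d/\gamma=:\mu^4 .$$
Let $\zeta=(\Psi^{1/4}-\mu)_+$. By (F1), $\mathbb P(\zeta>y)\le e^{-y^2/2}$, and so $\mathbb Ee^{\zeta^2/4}\le2$.

On $\mathbb B$ we have $\zeta^2\le10d$. Hence $\sqrt\Psi\le2\mu^2+2\zeta^2$ and $\Psi\le8\mu^4+80d\zeta^2$. Since $\mu^2=\sqrt{8r}\,n\varepsilon/A$, the right side of (10) is at most
$$\frac{\mu^2}{16\sqrt r}+\frac{42\mu^4}N+\Big(\frac1{16}+\frac{320d}N\Big)\zeta^2\le\frac{n\varepsilon}A+\frac{\zeta^2}4 .$$
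By Tonelli's theorem, $\mathbb E_DJ\le2e^{n\varepsilon/A}$. So $J\le20e^{n\varepsilon/A}$ with probability at least $0.9$.

**4 - The risk.** By Lemma 4 and Proposition 1, the output has $v\in\mathbb B$ with probability at least $0.89-\delta/4\ge2/3$. Its risk is then
$$\sum_p\lambda_p^2v_p^2\le9\gamma d\,e^{\gamma d}=9A^2s^2e^{A^2s^2}\le e^{C_0s^2}.\qquad∎$$

### B.5 Bounded condition number

Let $K_T$ be the Euclidean ball of radius $\rho=10As$ around the least-squares estimate $\hat\theta_T$. In the coordinates $v=\sqrt d\,(\theta'-\theta)/\rho$, it has the form required by Lemma 4, with the constant map $e_T=\sqrt d\,(\theta-\hat\theta_T)/\rho$.

Since $\Sigma\succeq I$, (9) gives $\|\hat\theta_T-\theta\|\le\|U_T^{-1}\nu_T\|$. Apply (F1) to $\|\nu_T\|$ and (F4) to $U_T$, both with deviation $\sqrt n/10$. With probability at least $1-2He^{-n/200}\ge0.99$, every $T$ satisfies
$$\|e_T\|\le e_*:=\frac3\rho\sqrt{\frac{d\max(n,d)}N}.$$
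We have $e_*\sqrt{\min(n,d)}=0.3\,n\varepsilon/A$. Because $n\varepsilon\le\min(n,d)$, this also gives $e_*\le\sqrt{\min(n,d)}$, and so $K_T\subseteq\mathbb B$.

Fix a dataset in this event. The function $v\mapsto\max_T|\langle v,e_T\rangle|$ is $e_*$-Lipschitz. Its Gaussian mean is at most $e_*\sqrt d$ by Cauchy–Schwarz, and at most $e_*\sqrt n$ by (F3). Therefore (F1) yields
$$\log J\le e_*\sqrt{\min(n,d)}+e_*^2\le n\varepsilon/A .$$
By Lemma 4 and Proposition 1, the output is within Euclidean distance $3\rho$ of $\theta$ with probability at least $2/3$. Its risk is then at most $9\kappa\rho^2\le C_0\kappa s^2$, which completes the proof of Theorem 2. ∎
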